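# Diagnose or Revise: The Sample Cost of Detecting Headroom under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Before fine-tuning a tabular foundation model, one would like to know whether the task leaves room for improvement. We determine how many rows this diagnosis needs when the observed gradient is the true gradient plus Gaussian noise of known covariance.

First, we show that the second-moment method is tight for testing a zero gradient against an arbitrary set of alternatives. If the smallest second moment over priors stays bounded at $N$ rows, the testing error stays bounded away from zero. If it diverges, the error tends to zero at $(2+\delta)N$ rows, for every fixed $\delta>0$. The factor 2 is optimal, and no convexity, symmetry or regularity is assumed.

Second, we compare detecting first-order headroom with finding an update that collects it. Detection is asymptotically cheaper for all noise covariances of growing effective dimension exactly when the headroom norm has finite cotype. For cotype $q$ and effective dimension $k$, it saves a factor of at least order $k^{2/(q+2)}/\log^2 k$, and the exponent is optimal. Weighted gradient energy is an optimal diagnostic, up to constants, under cotype 2.

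## 1 Introduction

Tabular foundation models predict new rows by reading a labeled table in context (Hollmann et al., 2025). Fine-tuning on that table helps on some tasks and not on others (Rubachev et al., 2025), so it is useful to assess the opportunity first.

DrTab (Anonymous, 2027) bases this assessment on the pre-update gradient. Its theorem certifies an improvement when the observed gradient is larger than a bound on its estimation error. At that point the table is already large enough to supply a good update. A smaller table might still reveal that a correction exists, and hence that collecting more labels is worthwhile. We therefore ask: *How many rows does it take to detect correction potential, and when is this fewer than it takes to realize it?*

The difficulty is that the answer depends on the geometry of the permitted updates. Under Gaussian noise, diagnosis is a signal detection problem whose alternative can be the complement of any norm ball. The standard lower bound for detection places a prior on the alternative and bounds the second moment of the likelihood ratio (Ingster & Suslina, 2003). Matching tests are usually built for one geometry at a time. For arbitrary sets of directions, Abdalla et al. (2026) recently gave a general lower bound.

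We prove that the second-moment bound always has a matching test (Theorem 1). At the threshold for vanishing error, it loses at most a factor of two in the number of rows. The proof rests on an inequality for Gaussian mixtures that controls the overlap of two signals by their expected log-likelihoods.

We then compare diagnosis with revision. The comparison is governed by cotype, which measures how far a norm is from containing cubes. Finite cotype gives a polynomial saving, with a sharp exponent (Theorem 2). Without finite cotype, there are problems of arbitrarily large effective dimension where the saving is bounded (Theorem 3).

## 2 Preliminaries

**Headroom.** Let $h\in\mathbb R^p$ be the gradient of the task objective at the pretrained state. Let $K\subset\mathbb R^p$ be a compact, symmetric, spanning set of permitted updates. An update $w$ has first-order gain $-\langle h,w\rangle$. The *first-order headroom* is the norm

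$$\|h\|=\max_{w\in K}\,-\langle h,w\rangle .$$

Every norm arises in this way. We write $|\cdot|$ for the Euclidean norm, which on matrices is the Frobenius norm.

**Gaussian evidence.** Throughout, $N$ rows provide the observation

$$\widehat h=h+N^{-1/2}\Sigma^{1/2}g,\qquad g\sim\gamma=\mathcal N(0,I_p), \tag{1}$$

with $\Sigma\succ0$ known. We hold $\Sigma$ fixed and allow any real $N>0$.

This model is exact for squared loss on probe rows outside the context, conditionally on the features and the context, when the label noise is Gaussian with known variance $v$. In that case $\Sigma=(v/N)\sum_iJ_iJ_i^\top$, restricted to its range, where $J_i$ is the parameter gradient of the prediction on row $i$. For cross-fitted gradients, (1) is an idealization.

Replacing $h$ by $\Sigma^{-1/2}h$ and $K$ by $\Sigma^{1/2}K$, we assume $\Sigma=I$. Define

$$M=\mathbb E\|g\|,\qquad b=\max_{|x|\le1}\|x\|,\qquad k=M^2/b^2 .$$

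The effective dimension $k$ is the Dvoretzky dimension of the noise. Since $\mathbb E|g_1|>3/4$, we have $M\ge 3b/4$.

**Diagnosis and revision.** For a nonempty set $T\subset\mathbb R^p$, the minimax error of testing $h=0$ against $h\in T$ is

$$\operatorname{err}(N)=\inf_{\psi}\Big[\mathbb E_0\psi+\sup_{h\in T}\mathbb E_h(1-\psi)\Big],$$

where $\psi(\widehat h)\in[0,1]$. Set $N_{\rm diag}=\inf\{N:\operatorname{err}(N)\le1/4\}$. Unless another set is specified, $T=\{h:\|h\|\ge\epsilon\}$.

Let $N_{\rm rev}$ be the infimum of those $N$ for which some rule $\widehat w(\widehat h)\in K$ has expected first-order gain at least $\|h\|-\epsilon$ for every $h$. The *diagnostic advantage* is

$$\mathcal A=N_{\rm rev}/N_{\rm diag}.$$

Both costs scale as $\epsilon^{-2}$, so $\mathcal A$ does not depend on $\epsilon$.

**Cotype.** A norm has cotype $q\in[2,\infty)$ with constant $C_q$ if, for all finite sequences $(x_i)$ and independent uniform signs $(\sigma_i)$,

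$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_q\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\| .$$

This property does not depend on $\Sigma$. The spaces $\ell_1$ and $\ell_2$ have cotype 2, while $\ell_\infty$ has no finite cotype. Appendix B compares our results with earlier work.

## 3 Diagnose, Revise, and Compare

We compute the two costs and then compare them. All proofs are in Appendix A.

### 3.1 Diagnose: A Criterion for Every Alternative

**Overlap between tasks.** For a finitely supported prior $\pi$ on $T$, let $P_\pi$ be the law of $\widehat h$ when $h\sim\pi$. Let $P_0$ be its law when $h=0$. Define

$$\mathcal E(N)=\inf_\pi\log\mathbb E_{h,h'\sim\pi}\,e^{N\langle h,h'\rangle},\qquad \mathcal D(N)=\inf_\pi\operatorname{KL}(P_\pi\,\|\,P_0),$$

where $h$ and $h'$ are independent. The first expectation is the second moment of $dP_\pi/dP_0$ under $P_0$. It involves only inner products between points of $T$. Put

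$$N_*=\inf\{N:\mathcal E(N)\ge1\}.$$

**Theorem 1 (The second-moment method is tight).** *In model (1), for every nonempty $T\subset\mathbb R^p$ and all $N,\delta>0$,*

$$\mathcal E(N/2)\le\mathcal D(N)\le\mathcal E(N), \tag{2}$$

$$\operatorname{err}(N)\ge\tfrac12e^{-\mathcal E(N)},\qquad \operatorname{err}\big((2+\delta)N\big)\le e^{-\delta\,\mathcal E(N)/8}. \tag{3}$$

*In particular, $N_*/2\le N_{\rm diag}\le14N_*$.*

The right inequality in (2) and the left inequality in (3) are classical. The other two are the contribution. They show that undetectability is always witnessed by a prior with small overlaps, once the number of rows is reduced by slightly more than half.

Since $T$ is arbitrary, the theorem applies to any notion of headroom that is a known function of $h$. This includes the quadratic surrogate of DrTab when its curvature matrix is fixed.

### 3.2 Revise: The Cost of Collecting the Headroom

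Revision is governed by the Gaussian width $M$, through a standard argument.

**Proposition 1 (Cost of revision).** *In model (1), $M^2/(12\epsilon^2)\le N_{\rm rev}\le M^2/\epsilon^2$.*

The estimation error has mean $\mathbb E\|\widehat h-h\|=M/\sqrt N$. A certificate that waits for the headroom to exceed this error therefore needs as many rows as revision, up to constants.

### 3.3 Compare: When Diagnosis Comes First

**A saving from cotype.** The next result also allows a small nonzero headroom under the null hypothesis.

**Theorem 2 (Diagnosis below the estimation error).** *Consider model (1) with a norm of cotype $q$ and constant $C_q$. For an integer $m\ge1$, put $A_m=C_q\,m^{-1/q}\lceil\log_2(8m)\rceil$. If $\tau\ge0$ and*

$$\epsilon>\frac{4b\sqrt m+3A_mM}{\sqrt N}+2mA_m\tau, \tag{4}$$

*then $\|h\|\le\tau$ can be tested against $\|h\|\ge\epsilon$ with the two worst-case errors summing to at most $1/4$. In particular, for a universal $c>0$,*

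$$\mathcal A\ \ge\ \frac{c\,k^{2/(q+2)}}{C_q^2\log^2(2+k)} . \tag{5}$$

**Cotype is necessary.** Let $X$ be an infinite-dimensional Banach space. An *experiment in $X$* is model (1) on a finite-dimensional subspace of $X$, with the inherited norm and any covariance $\Sigma\succ0$.

**Theorem 3 (Dichotomy).** *Exactly one of the following holds.*

1. *$X$ has finite cotype, and there are $c,\alpha>0$ such that $\mathcal A\ge ck^\alpha$ for every experiment in $X$.*
2. *$X$ has no finite cotype, and there are experiments in $X$ with $k$ arbitrarily large and $\mathcal A\le32$.*

Thus an advantage that tends to infinity uniformly in $k$ must grow polynomially.

## 4 Examples

We address three questions. **(RQ1)** Are the factor 2 and the exponent $2/(q+2)$ optimal? **(RQ2)** When is gradient energy the right statistic? **(RQ3)** How large is the advantage for low-rank updates? The calculations are in Appendix A.6.

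### 4.1 RQ1: Are the Bounds Sharp?

**The factor 2 is optimal.** If $T$ is a single point, the left inequality in (2) is an equality. If $T=\{e_1,\dots,e_p\}$ and $\eta\in(0,1)$ is fixed, then as $p\to\infty$,

$$\mathcal E\big((1+\eta)\log p\big)\to\infty,\qquad \operatorname{err}\big((2-\eta)\log p\big)\to1 . \tag{6}$$

So 2 cannot be replaced by a smaller constant in (3).

**The exponent is optimal.** Take $n\times n$ matrices with isotropic noise and the Schatten $q$-norm, $2\le q<\infty$. This norm has cotype $q$ with a constant independent of $n$ (Tomczak-Jaegermann, 1974). Here

$$k\asymp n^{1+2/q},\qquad \mathcal A\asymp n^{2/q}\asymp k^{2/(q+2)} . \tag{7}$$

### 4.2 RQ2: When Is Gradient Energy the Right Statistic?

Expanding the exponential in $\mathcal E$ gives $\sum_jN^j|\mathbb E_\pi h^{\otimes j}|^2/j!$. The term $j=2$ corresponds to weighted gradient energies $\widehat h^\top A\widehat h$. Their cost is

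$$N_{\rm en}=\Big(\sup_{A\succeq0,\ |A|\le1}\ \inf_{\|h\|\ge\epsilon}h^\top Ah\Big)^{-1}.$$

Up to a factor $\sqrt2$, this is the number of rows at which a single weighted energy has its mean shifted by one null standard deviation under every alternative.

**Proposition 2 (Energy is optimal under cotype 2).** *In model (1), thresholding a weighted gradient energy achieves error at most $1/4$ whenever $N>80N_{\rm en}$. If the norm has cotype 2, then $N_{\rm en}\le216\,C_2^2\,N_{\rm diag}$.*

Some geometric condition is needed. With an $\ell_1$ budget on updates and isotropic noise, $N_{\rm en}\ge\sqrt p/\epsilon^2$, whereas revision itself needs at most $2\log(2p)/\epsilon^2$ rows.

### 4.3 RQ3: How Large Is the Advantage for Low-Rank Updates?

Let $K$ consist of the $n\times n$ weight increments of rank at most $r\le n$ and Frobenius norm at most one. Under isotropic noise,

$$N_{\rm diag}\asymp n/\epsilon^2,\qquad N_{\rm rev}\asymp rn/\epsilon^2 . \tag{8}$$

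The advantage is of the order of the rank. At bounded rank, no diagnostic saves more than a constant factor in rows over revising.

## 5 Conclusion

Under Gaussian gradient noise of known covariance, the cost of detecting headroom is determined by overlaps between possible task gradients. Cotype determines whether detecting first-order headroom is uniformly cheaper than collecting it.

The tests in Theorems 1 and 2 come from a minimax argument, and we do not claim that they are computationally efficient. We do not know whether the logarithm in (5) is needed. Unknown covariance, non-Gaussian rows and the dependence created by cross-fitting are not covered.

## References

P. Abdalla, G. Paouris, and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.

L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38, 2010.

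Anonymous. DrTab: Diagnose, revise, and re-read the table. Under review at ICLR, 2027.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64, 2018.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées*, 80, 2001.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

N. Hollmann et al. Accurate predictions on small data with a tabular foundation model. *Nature*, 637, 2025.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

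L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques*, 49, 2013.

B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58, 1976.

A. Perry, A. Wein, and A. Bandeira. Statistical limits of spiked tensor models. *Annales de l'IHP Probabilités et Statistiques*, 56, 2020.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

I. Rubachev, A. Kotelnikov, N. Kartashev, and A. Babenko. On finetuning tabular foundation models. arXiv:2506.08982, 2025.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Mathematica*, 50, 1974.

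A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wei, M. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones. *Annals of Statistics*, 47, 2019.

## A Mathematical Support

### A.1 Notation and cited results

Multiplying (1) by $\sqrt N$, we observe $y=\theta+g$ with $\theta=\sqrt N h$. Write $\gamma_\theta=\mathcal N(\theta,I)$. For a finitely supported prior $\pi$ on $\theta$, the law of $y$ is the convolution $\pi*\gamma$. Its density with respect to $\gamma$ is

$$L_\pi=\sum_\theta\pi(\theta)\ell_\theta,\qquad \ell_\theta(y)=e^{\langle\theta,y\rangle-|\theta|^2/2}.$$

Let $W_2$ denote the Euclidean Wasserstein distance. We use the following results.

- **(F1)** For testing $\theta\in T_0$ against $\theta\in T_1$, the minimum over tests of the sum of the two worst-case errors equals $\sup\int\min(p_0,p_1)$. Here $p_j$ is the density of $\pi_j*\gamma$, and the supremum is over finitely supported priors $\pi_j$ on $T_j$ (Le Cam, 1986).
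- **(F2)** For probability densities, $\int\min(p_0,p_1)\ge\frac12e^{-\operatorname{KL}(p_1\|p_0)}$ (Tsybakov, 2009, Lemma 2.6).
- **(F3)** For every probability measure $\mu$, $W_2^2(\mu,\gamma_\theta)\le2\operatorname{KL}(\mu\|\gamma_\theta)$ (Talagrand, 1996).
- **(F4)** If $B$ is a standard Brownian motion and $u$ is bounded and progressively measurable, the law $\mu$ of $B_1+\int_0^1u_t\,dt$ satisfies $\operatorname{KL}(\mu\|\gamma)\le\frac12\mathbb E\int_0^1|u_t|^2dt$ (Föllmer, 1985; Lehec, 2013).
- **(F5)** A Banach space with no finite cotype contains, for every $n$, vectors $x_1,\dots,x_n$ with $\max_i|a_i|\le\|\sum_ia_ix_i\|\le2\max_i|a_i|$ for all $a\in\mathbb R^n$ (Maurey & Pisier, 1976).

### A.2 An overlap inequality for Gaussian mixtures

We first modify the components of a Gaussian mixture so that their mixture is exactly $\gamma$, at a controlled entropy cost.

**Lemma 1 (Innovation coupling).** *For every finitely supported $\nu$, there is a pair $(\Theta,W)$ with $\Theta\sim\nu$ and $W\sim\gamma$ such that*

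$$\mathbb E\operatorname{KL}\big(\operatorname{law}(W\mid\Theta)\,\|\,\gamma_\Theta\big)\le\operatorname{KL}(\nu*\gamma\,\|\,\gamma).$$

*Proof.* Let $B$ be a Brownian motion independent of $\Theta\sim\nu$, and put $Y_t=t\Theta+B_t$. Define

$$L_t(y)=\sum_\theta\nu(\theta)e^{\langle\theta,y\rangle-t|\theta|^2/2},\qquad u_t=\nabla\log L_t(Y_t).$$

By Bayes' rule, $u_t=\mathbb E[\Theta\mid Y_s,\,s\le t]$, so $u$ is bounded. The process $W_t=Y_t-\int_0^tu_s\,ds$ is a continuous martingale in the filtration of $Y$, with quadratic covariation $tI$. It is therefore a Brownian motion. Take $W=W_1$.

Since $\partial_tL_t+\frac12\Delta L_t=0$, Itô's formula gives

$$d\log L_t(Y_t)=\langle u_t,dW_t\rangle+\tfrac12|u_t|^2dt .$$

Hence $\operatorname{KL}(\nu*\gamma\|\gamma)=\mathbb E\log L_1(Y_1)=\frac12\mathbb E\int_0^1|u_t|^2dt$.

Given $\Theta=\theta$, the process $u$ is adapted to $B$, and $W-\theta=B_1-\int_0^1u_t\,dt$. Apply (F4) conditionally and average over $\theta$. ∎

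**Lemma 2 (Overlap inequality).** *Let $\pi$ be finitely supported, and put $\varphi(\theta)=\mathbb E\log L_\pi(\theta+g)$. For every $\theta\in\mathbb R^p$,*

$$\sum_{x}\pi(x)\exp\Big(\tfrac12\big[\langle\theta,x\rangle-\varphi(\theta)-\varphi(x)\big]\Big)\le1 .$$

*Proof.* Let $\nu$ be any prior with the same support as $\pi$, and take the coupling of Lemma 1. Let $\kappa_x$ be the density of $\operatorname{law}(W\mid\Theta=x)$ with respect to $\gamma$. Because $W\sim\gamma$, the weights $\nu(x)\kappa_x(w)$ sum to one for almost every $w$.

We have $L_\pi(\theta+w)=\sum_x\pi(x)e^{\langle\theta,x\rangle}\ell_x(w)$. Jensen's inequality with these weights gives

$$\log L_\pi(\theta+w)\ge\sum_x\nu(x)\kappa_x(w)\Big[\langle\theta,x\rangle-\log\frac{\nu(x)}{\pi(x)}-\log\frac{\kappa_x(w)}{\ell_x(w)}\Big],$$

where terms of zero weight are omitted. Integrating against $\gamma$ and using Lemma 1,

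$$\varphi(\theta)\ge\mathbb E_{x\sim\nu}\langle\theta,x\rangle-\operatorname{KL}(\nu\|\pi)-\operatorname{KL}(\nu*\gamma\|\gamma).$$

By data processing,

$$\operatorname{KL}(\nu*\gamma\|\gamma)=\operatorname{KL}(\nu*\gamma\|\pi*\gamma)+\mathbb E_\nu\varphi\le\operatorname{KL}(\nu\|\pi)+\mathbb E_\nu\varphi .$$

Put $f(x)=\frac12[\langle\theta,x\rangle-\varphi(x)]$. The last two displays give $\frac12\varphi(\theta)\ge\mathbb E_\nu f-\operatorname{KL}(\nu\|\pi)$. For $\nu\propto e^f\pi$, the right side equals $\log\mathbb E_\pi e^f$. ∎

*Proof of (2).* Jensen's inequality gives

$$\operatorname{KL}(\pi*\gamma\|\gamma)\le\log\int L_\pi^2\,d\gamma=\log\mathbb E_{\theta,\theta'\sim\pi}e^{\langle\theta,\theta'\rangle}.$$

This proves the right inequality.

For the left one, fix a finite set $F\subset\sqrt N\,T$. Let $\pi$ minimize the continuous function $\int L_\pi\log L_\pi\,d\gamma$ over priors on $F$, and call the minimum $D$.

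If $\theta$ and $x$ lie in the support of $\pi$, then $\pi+t(\delta_\theta-\delta_x)$ is a prior for small $t$ of either sign. The derivative of the objective at $t=0$ is $\varphi(\theta)-\varphi(x)$. Differentiation under the integral is valid because the perturbed density stays within a factor of two of $L_\pi$, and $|\log L_\pi|$ grows at most linearly. Thus $\varphi$ is constant on the support. Its value there is $\mathbb E_\pi\varphi=D$.

Lemma 2 now gives $\sum_x\pi(x)e^{\langle\theta,x\rangle/2}\le e^D$ for every $\theta$ in the support. Averaging over $\theta\sim\pi$ yields $\mathcal E(N/2)\le D$. Take the infimum over $F$. ∎

### A.3 From failed tests to transport

**Lemma 3 (Indistinguishable hypotheses have close mixtures).** *If the minimax error for $\theta\in T_0$ against $\theta\in T_1$ exceeds $\beta>0$, there are finitely supported priors $\mu_j$ on $T_j$ with*

$$W_2^2(\mu_0*\gamma,\ \mu_1*\gamma)\le8\log(1/\beta).$$

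*Proof.* By (F1), choose $\pi_0,\pi_1$ with $a=\int\min(p_0,p_1)\ge\beta$. Let $Q=\min(p_0,p_1)/a$. For $j\in\{0,1\}$, consider the joint law

$$\pi_j(\theta)\,\gamma_\theta(dy)\,\frac{Q(y)}{p_j(y)} .$$

Its $y$-marginal is $Q$. Let $\mu_j$ be its $\theta$-marginal, and let $Q_{j,\theta}$ be the conditional law of $y$.

The density $Q/p_j$ is at most $1/\beta$. The chain rule therefore gives

$$\mathbb E_{\theta\sim\mu_j}\operatorname{KL}(Q_{j,\theta}\|\gamma_\theta)\le\log(1/\beta).$$

Apply (F3) for each $\theta$ and mix the optimal couplings. This gives $W_2^2(Q,\mu_j*\gamma)\le2\log(1/\beta)$. The triangle inequality completes the proof. ∎

*Completion of the proof of Theorem 1.* The first inequality in (3) follows from (F1), (F2) and (2).

For the second, let $\eta>0$ and $0<\beta<\operatorname{err}((1+\eta)N)$. Lemma 3 gives a prior $\mu$ on $\sqrt{(1+\eta)N}\,T$ and a coupling of $Y\sim\mu*\gamma$ and $Y'\sim\gamma$ with $\mathbb E|Y-Y'|^2\le8\log(1/\beta)$.

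Put $\rho=(1+\eta)^{-1/2}$, and let $g$ be independent of the pair. Then $\rho Y'+\sqrt{1-\rho^2}\,g$ has law $\gamma$. The vector $\rho Y+\sqrt{1-\rho^2}\,g$ has law $\mu'*\gamma$ for a prior $\mu'$ on $\sqrt N\,T$. Joint convexity of relative entropy gives

$$\mathcal D(N)\le\frac{\rho^2\,\mathbb E|Y-Y'|^2}{2(1-\rho^2)}\le\frac4\eta\log\frac1\beta .$$

Hence $\operatorname{err}((1+\eta)N)\le e^{-\eta\mathcal D(N)/4}$. Apply this at $2N$ with $\eta=\delta/2$, and use $\mathcal D(2N)\ge\mathcal E(N)$.

Finally, for each prior the function $N\mapsto\log\mathbb E e^{N\langle h,h'\rangle}$ is nonnegative, convex and zero at $N=0$. Therefore

$$0\le\mathcal E(sN)\le s\,\mathcal E(N)\qquad(0<s\le1). \tag{9}$$

If $N<N_*/2$, then $\mathcal E(N)<1/2$ and $\operatorname{err}(N)\ge\frac12e^{-1/2}>1/4$. If $N>N_*$, then $\mathcal E(N)\ge1$ and $\operatorname{err}(14N)\le e^{-3/2}<1/4$. ∎

### A.4 The cost of revision

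*Proof of Proposition 1.* Let $\widehat w$ maximize $-\langle\widehat h,w\rangle$ over $K$. Its gain is at least $\|\widehat h\|-\|\widehat h-h\|$. By Jensen's inequality, the expected gain is at least $\|h\|-M/\sqrt N$. This proves the upper bound.

For the lower bound, draw $h\sim\mathcal N(0,I/N)$, so that $\mathbb E\|h\|=M/\sqrt N$. The posterior mean is $\widehat h/2\sim\mathcal N(0,I/(2N))$. Every rule therefore has average gain at most $\mathbb E\|\widehat h/2\|=M/\sqrt{2N}$. Its worst-case shortfall is at least $(1-2^{-1/2})M/\sqrt N$, and $(1-2^{-1/2})^2>1/12$. ∎

### A.5 Cotype and sums of undetectable gradients

The idea is to add independent copies of an undetectable gradient. Transport controls the norm of the sum, after a small Euclidean correction to each summand. Cotype then forces the summands to be small.

*Proof of Theorem 2.* Put $r=\sqrt N\epsilon$ and $t=\sqrt N\tau$. Suppose the minimax error exceeds $1/4$. By Lemma 3, there are priors $\mu_0$ on $\{\|\theta\|\le t\}$ and $\mu_1$ on $\{\|\theta\|\ge r\}$ with

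$$W_2(\mu_0*\gamma,\mu_1*\gamma)\le\sqrt{8\log4}<4 .$$

Mixing the coupling with its reflection, we may assume that both priors are symmetric.

**Step 1: Add $m$ copies.** Let $S=\sum_{i=1}^m\sigma_ix_i$, with independent $x_i\sim\mu_1$ and independent uniform signs $\sigma_i$. Let $S_0$ be a sum of $m$ independent draws from $\mu_0$.

Convolution with a common measure does not increase $W_2$. Exchanging one summand at a time, the laws of $S+g$ and $S_0+g$ are within distance $4m$. Hence on some probability space

$$S+g=S_0+g'+R,\qquad \mathbb E|R|^2\le16m^2,$$

where $g$ is independent of $(\sigma,x)$, $g'\sim\gamma$ and $\|S_0\|\le mt$. Put $\bar R=\mathbb E[R\mid\sigma,x]$. Then $S-\bar R=\mathbb E[S_0+g'\mid\sigma,x]$, so

$$\mathbb E\|S-\bar R\|\le M+mt,\qquad \mathbb E|\bar R|^2\le16m^2 . \tag{10}$$

**Step 2: Extract the linear part.** For fixed $x$, expand $\bar R=\sum_j\bar R_j$ by Walsh degree in $\sigma$. Write $\bar R_1=\sum_i\sigma_iv_i(x)$. By Parseval's identity and Cauchy–Schwarz,

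$$\mathbb E\,\frac1m\sum_i|v_i|\le4\sqrt m . \tag{11}$$

Let $n=\lceil\log_2(8m)\rceil$. Bernstein's inequality gives $|P'(0)|\le2n\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $n$. By Hahn–Banach, there is a signed measure $\lambda$ on $[-1/2,1/2]$, of total variation at most $2n$, whose moments $c_j=\int\rho^j\,d\lambda(\rho)$ satisfy $c_j=\mathbf 1\{j=1\}$ for $0\le j\le n$. For $j>n$, we have $|c_j|\le n2^{-n}$.

Let $U_\rho$ multiply Walsh degree $j$ by $\rho^j$. For $|\rho|\le1$ it averages over random sign flips, so it does not increase $\mathbb E\|\cdot\|$. Since $S$ has degree one,

$$\int U_\rho(S-\bar R)\,d\lambda(\rho)=S-\bar R_1-\sum_{j>n}c_j\bar R_j .$$

Using (10), Parseval's identity and $\|\cdot\|\le b|\cdot|$, we obtain

$$\mathbb E\Big\|\sum_i\sigma_i(x_i-v_i)\Big\|\le2n(M+mt)+4mbn2^{-n}\le n(3M+2mt). \tag{12}$$

The last step uses $2^n\ge8m$ and $b\le2M$.

**Step 3: Apply cotype.** The vectors $x_i-v_i$ do not depend on $\sigma$. Conditionally on $x$, the power mean inequality and cotype give

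$$\frac1m\sum_i\|x_i-v_i\|\le C_qm^{-1/q}\,\mathbb E_\sigma\Big\|\sum_i\sigma_i(x_i-v_i)\Big\| .$$

Each $\|x_i\|$ is at least $r$. Taking expectations and using (11) and (12),

$$r\le4b\sqrt m+A_m(3M+2mt).$$

This contradicts (4), and the first claim follows.

For (5), take $\tau=0$ and $m=\lceil k^{q/(q+2)}\rceil$. Since $k\ge9/16$, we have $m\le2k^{q/(q+2)}$. Both $b\sqrt m$ and $Mm^{-1/q}$ are then at most $\sqrt2\,Mk^{-1/(q+2)}$. As $C_q\ge1$, there is a universal $C$ with

$$N_{\rm diag}\le C\,C_q^2\log^2(2+k)\,k^{-2/(q+2)}M^2/\epsilon^2 .$$

Combine this with Proposition 1. ∎

*Proof of Theorem 3.* If $X$ has cotype $q$, then (5) gives the first case with $\alpha=1/(q+2)$.

Otherwise, take $n\ge2$ vectors as in (F5). Use their span, with noise $\sum_ig_ix_i$. In these coordinates,

$$b\le2,\qquad \mathbb E\max_i|g_i|\le M\le2\sqrt{2\log(2n)},$$

so $k\to\infty$ with $n$. The uniform prior on $\{\epsilon x_i\}$ gives

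$$\mathcal E(N)\le\log\Big(1+\frac{e^{N\epsilon^2}-1}{n}\Big),$$

which is less than one when $N\epsilon^2\le\log n$. Theorem 1 gives $N_{\rm diag}\ge\log n/(2\epsilon^2)$. Proposition 1 gives $N_{\rm rev}\le8\log(2n)/\epsilon^2$. Hence $\mathcal A\le32$. ∎

### A.6 Gradient energy and the examples

*Proof of Proposition 2.* If $N>80N_{\rm en}$, choose $A\succeq0$ with $|A|\le1$ such that $u=\theta^\top A\theta\ge80$ for every alternative $\theta=\sqrt Nh$. The statistic $y^\top Ay-\operatorname{tr}A$ has mean $u$ and variance $2|A|^2+4|A\theta|^2\le2+4u$. Under the null, it has mean zero and variance at most 2. At threshold 40, Chebyshev's inequality bounds the total error by $2/40^2+322/40^2<1/4$.

For the second claim, the minimax theorem gives $1/N_{\rm en}=\inf_\pi|\Gamma_\pi|$, where $\Gamma_\pi=\mathbb E_\pi hh^\top$. Fix a prior with weights $\pi_i$ on points $h_i\in T$. Write $\Gamma=\Gamma_\pi$ and $Z=\sum_i\sqrt{\pi_i}\,g_ih_i\sim\mathcal N(0,\Gamma)$.

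Conditioning on the signs of the $g_i$ and applying cotype gives $\mathbb E\|Z\|\ge3\epsilon/(4C_2)$. The Gaussian Poincaré inequality, with the bound $b\le4M/3$ applied to $Z$, gives $\operatorname{Var}\|Z\|\le\frac{16}9(\mathbb E\|Z\|)^2$. By Paley–Zygmund, $\|Z\|\ge\frac12\mathbb E\|Z\|$ with probability at least $1/12$. On this event, $3C_2Z\in T$.

Use the law of $3C_2Z$, conditioned on this event, as a prior. Allowing such priors does not change the infimum defining $\mathcal E$: restrict to a large ball and then pass to empirical measures. For $s=9C_2^2N$ with $s|\Gamma|=1/2$,

$$e^{\mathcal E(N)}\le144\,\mathbb E e^{s\langle Z,Z'\rangle}=144\det(I-s^2\Gamma^2)^{-1/2}\le144e^{1/4}<e^6 .$$

By (9), $N_*\ge1/(108C_2^2|\Gamma|)$. Optimize over $\pi$ and use $N_{\rm diag}\ge N_*/2$. ∎

**An $\ell_1$ budget.** Here the headroom norm is $\|\cdot\|_\infty$, so $M^2\le2\log(2p)$. The uniform prior on $\{\epsilon e_i\}$ has $|\Gamma_\pi|=\epsilon^2/\sqrt p$. These give the two bounds in Section 4.2.

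**Proof of (6).** The second moment equals $1+(e^N-1)\sum_i\pi_i^2$, which is smallest for the uniform prior. This gives the first limit.

For the second, put $a=\sqrt{2\log p}$ and $s=\sqrt{(2-\eta)\log p}$. The likelihood ratio of the uniform prior is at least

$$\widetilde L=\frac1p\sum_ie^{sy_i-s^2/2}\,\mathbf 1\{y_i\le a\}.$$

Under $\gamma$, its mean is $\Pr(g_1\le a-s)\to1$. Its variance is at most $p^{-1}e^{sa-s^2/2}=e^{-(a-s)^2/2}\to0$. By (F1), the error is at least $\mathbb E\min(1,\widetilde L)\to1$.

**Proof of (7) and (8).** In the low-rank example, $\|h\|$ is the Euclidean norm of the $r$ largest singular values. This norm and the Schatten $q$-norm are both at most $|h|$, with equality in rank one. Thus $b=1$. Taking $A=I_{n^2}/n$ in Proposition 2 gives $N_{\rm diag}\le80n/\epsilon^2$.

For the lower bound, let $h=\epsilon uv^\top/n$ with independent uniform $u,v\in\{\pm1\}^n$. Put $s=N\epsilon^2/n<1$, and let $U,V$ be independent sums of $n$ uniform signs. Then

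$$\mathbb E e^{N\langle h,h'\rangle}=\mathbb E e^{sUV/n}\le\mathbb E e^{s^2U^2/(2n)}\le(1-s^2)^{-1/2}.$$

Taking $s=1/2$ gives $N_*\ge n/(2\epsilon^2)$. Hence $N_{\rm diag}\asymp n/\epsilon^2$ in both examples.

Finally, a standard Gaussian $n\times n$ matrix $G$ has $\mathbb E\|G\|_{\rm op}\le2\sqrt n$ and $\mathbb E|G|\asymp n$. The Schatten $q$-norm lies between $n^{1/q-1/2}|G|$ and $n^{1/q}\|G\|_{\rm op}$. The rank-$r$ norm lies between $\sqrt{r/n}\,|G|$ and $\sqrt r\,\|G\|_{\rm op}$. Thus $M^2\asymp n^{1+2/q}$ and $M^2\asymp rn$, respectively. Proposition 1 completes both calculations. ∎

## B Related Work

**Gaussian signal detection.** Second-moment lower bounds and matching tests are known for many specific alternatives. These include $\ell_p$ bodies and sparse vectors (Baraud, 2002; Ingster & Suslina, 2003) and convex cones (Wei et al., 2019). Addario-Berry et al. (2010) give general upper and lower bounds for combinatorial families. The closest work in scope is Abdalla et al. (2026), who bound the detection radius of an arbitrary subset of the sphere from below by a correlation functional. To our knowledge, the converse in Theorem 1 was not known for arbitrary sets, even with an unspecified universal constant.

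**The gap in the second-moment method.** A gap of $\sqrt2$ in signal amplitude between upper and lower bounds appears in spiked matrix and tensor models (Banks et al., 2018). Perry et al. (2020) close it in several cases by conditioning on the noise. Theorem 1 shows that, once the prior is optimized, this is the largest possible gap at the threshold for vanishing error.

**Diagnosing before learning.** Kong & Valiant (2018) show that the performance of the best linear predictor can be estimated from too few samples to learn that predictor. Separations between testing and estimation in $\ell_p$ norms are classical (Ingster & Suslina, 2003). Theorems 2 and 3 identify the property of a general norm that produces such a separation for detection. The question about adaptation headroom, and the use of gradient energy to address it, come from DrTab (Anonymous, 2027).

**Origins of the tools.** Lemma 1 combines the innovation process of filtering theory with the entropy representation of Föllmer (1985) and Lehec (2013). The smoothing step in Appendix A.3 is the reverse transport inequality of Bobkov et al. (2001). The signed-measure multiplier in Appendix A.5 comes from the proof of the logarithmic bound on the $K$-convexity constant (see Pisier, 1989). Proposition 1 and the coordinate and rank-one calculations are standard, and are included for completeness.
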